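\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Cn}{\overline{\mathcal{C}}_n}
\newcommand{\T}{\mathcal{T}}
\allowdisplaybreaks

\title{Upper tails of the average clustering coefficient\\ and the sum of weighted triangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yuan and Zhao proved that the average clustering coefficient of a heterogeneous Erd\H{o}s--R\'enyi random graph is asymptotically normal. We ask how far into the upper tail the normal law persists, and what replaces it. For $\log n\ll np\ll n$ we find the logarithm of the tail probability, up to a factor $1+o(1)$, for all deviations from just above the normal scale to the largest possible one. The Gaussian tail gives way to one caused by vertices that lose almost all their edges. In the homogeneous graph, the coefficient exceeds $1+y$ times its mean with probability $\exp(-(y+o(1))n^2p^2)$, so the factor $\log(1/p)$ in the upper tail of the triangle count is absent. We also determine the large deviation rate for the upper tail of the sum of weighted triangles, which is an explicit step function.
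\end{abstract}

\section{Introduction}

A network is commonly called clustered when its average clustering coefficient is much larger than that of a random graph of the same density. This comparison goes back to Watts and Strogatz \cite{WS98}. Michielan, Litvak and Stegehuis \cite{MLS22} proposed a related statistic, the sum of weighted triangles, whose large values indicate a latent geometry. For both statistics, the strength of the evidence is an upper tail probability under a random graph.

Yuan and Zhao \cite{YZ23} proved central limit theorems for the two statistics in a heterogeneous Erd\H{o}s--R\'enyi graph with edge probabilities of order $p=n^{-\alpha}$. They found that the variance of the average clustering coefficient changes form at $\alpha=\frac12$. Moments of local clustering coefficients are estimated in \cite{IY24}. These results describe typical fluctuations. To our knowledge, the tail rates have not been determined, even in the homogeneous graph $G(n,p)$.

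Much more is known about the number of triangles in $G(n,p)$. For $\log n\ll np\ll n$, it exceeds $1+y$ times its mean with probability $\exp(-\Theta(n^2p^2\log(1/p)))$ \cite{C12,DK12}. The constant was identified in a line of work that includes \cite{CD16,LZ17} and culminates in \cite{HMS22}. The excess is caused by a clique or by vertices of very high degree. Moderate deviations are studied in \cite{AOG23}. The result nearest in spirit to ours is in \cite{CHH21}: when $np$ is constant, at least $k\gg\log n$ vertices lie in triangles with probability $\exp(-(\frac13+o(1))k\log k)$.

In this paper we determine the upper tail rate of the average clustering coefficient at all scales, in the model of \cite{YZ23} and for a wider range of densities. The mechanism differs from the one for triangles. A vertex with only two neighbors, which are adjacent, has clustering coefficient one, and creating it costs about $np$ in the exponent. We show that the tail is given by the cheapest combination of such vertices with a Gaussian fluctuation. We also show that vertices of low degree do appear in the conditioned graph. For the sum of weighted triangles, the same method shows that the rate of a large deviation is the cost of creating small isolated cliques.

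Section 2 defines the model and states the results. Section 3 contains the proofs, which use no outside result other than the Chernoff bound.

\medskip
\noindent{\bf Notation:} The symbols $O,o,\Theta,\omega$ refer to $n\to\infty$. We write $a_n\ll b_n$ for $a_n=o(b_n)$ and $a_n\sim b_n$ for $a_n/b_n\to1$. A term $n^{-\omega(1)}$ is eventually smaller than every fixed power of $1/n$. Put $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The indicator of an event is $\mathbf 1[\cdot]$, and $\|X\|_2=(\E X^2)^{1/2}$. The sums $\sum_{j\ne k}$ and $\sum_{i\neq j\neq k}$ run over ordered tuples of distinct indices.

\section{Main results}

We identify a graph on $[n]$ with its adjacency matrix $A$. Let $d_i=\sum_jA_{ij}$ and $t_i=\sum_{j\ne k}A_{ij}A_{jk}A_{ki}$.

\begin{Definition}
Fix $\beta\in(0,1]$, and let $p=p_n$ satisfy
\[\log n\ll np\ll n.\]
Let $W=(w_{ij})$ be a symmetric $n\times n$ matrix with zero diagonal and all other entries in $[\beta,1]$. In the random graph $\mathcal G_n(p,\beta,W)$, the variables $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\mu_{ij}=pw_{ij}$. We put $\mu_i=\sum_j\mu_{ij}$.
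\end{Definition}

The model of \cite{YZ23} is the case $p=n^{-\alpha}$ with $0<\alpha<1$. Taking $w_{ij}=1$ for $i\ne j$ gives $G(n,p)$. For $0\le k\le n$, let
\[\Lambda_k=\min_{U\subset[n],\ |U|=k}\ \sum_{i<j:\ \{i,j\}\cap U\neq\emptyset}\mu_{ij}.\]
This is the least cost of isolating $k$ vertices. For $1\le k\ll n$ it is asymptotic to the sum of the $k$ smallest expected degrees.

\subsection{The average clustering coefficient}

Let $c_i=t_i/(d_i(d_i-1))$, with $c_i=0$ if $d_i\le1$. The average clustering coefficient is $\Cn=S_n/n$, where $S_n=\sum_ic_i$. The scale $s_n$ of the normal fluctuations of $S_n$ is given by
\begin{equation}\label{sdef}
s_n^2=4\sum_{i<j<k}a_{ijk}^2\mu_{ij}\mu_{jk}\mu_{ki}+\sum_{i<j}\ell_{ij}^2\mu_{ij},
\end{equation}
where
\[a_{ijk}=\frac1{\mu_i^2}+\frac1{\mu_j^2}+\frac1{\mu_k^2},\qquad b_i=\frac{2\E t_i}{\mu_i^3},\qquad \ell_{ij}=2\sum_ka_{ijk}\mu_{ik}\mu_{jk}-b_i-b_j.\]
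For $G(n,p)$ one has $s_n^2\sim 6/(np)+2p$, in agreement with \cite[Corollary 2.3]{YZ23}. (The general formula in \cite{YZ23} has a further factor $4$ in its second sum, which appears to be a misprint.) Define
\[\Phi_n(k,x)=\Lambda_k+\frac{(x-k)_+^2}{2s_n^2},\qquad I_n(x)=\min_{k\in\{0,1,\dots,n\}}\Phi_n(k,x).\]

\begin{Theorem}\label{main}
In $\mathcal G_n(p,\beta,W)$, let $x=x_n$ satisfy $s_n\ll x\le n-\E S_n$. Then
\[-\log\PP(S_n-\E S_n\ge x)\sim I_n(x).\]
If also $x=O(1+np^2)$, then $-\log\PP(S_n-\E S_n\le -x)\sim x^2/(2s_n^2)$.
\end{Theorem}

Since $S_n\le n$, this covers the whole upper tail beyond the normal scale. The rate has two extreme forms:
\begin{equation}\label{extreme}
I_n(x)\sim\begin{cases}x^2/(2s_n^2),&\text{if } x\ll 1+np^2,\\ \Lambda_{\lceil x\rceil},&\text{if } x\gg 1+np^2.\end{cases}
\end{equation}

The strategy of the proof is to truncate the degrees in $S_n$ so that one edge changes the sum by $O(1/(np))$. An exponential tilt of size $O(np)$ then leaves the graph inside a copy of $G(n,Cp)$. This forces small codegrees, which in turn make the edges nearly independent under the tilt. The Gaussian cost and the cost of the low degrees can then be computed under a single measure, and they add.

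The next theorem identifies the integer $k$ in the definition of $I_n$.

\begin{Theorem}\label{structure}
Let $s_n\ll x\le n-\E S_n$ and $\delta\in(0,\frac14)$. There is $\epsilon_0=\epsilon_0(\delta,\beta)>0$ such that the following holds for each fixed $\epsilon\in(0,\epsilon_0]$. Let $L=\{i:d_i<\epsilon np\}$. Conditionally on $S_n-\E S_n\ge x$, with probability tending to one, both $k=|L|$ and $k=\lceil\sum_{i\in L}c_i\rceil$ satisfy
\[\Phi_n(k,(1-2\delta)x)\le(1+4\delta)I_n(x).\]
If $1+np^2\ll x\le n/2$, this inequality implies $k=(1+O(\delta))x$.
\end{Theorem}

In the last range, the excess is therefore carried by about $x$ vertices of low degree, most of which have clustering coefficient close to one. For the homogeneous graph the rates are explicit.

\begin{Corollary}\label{ER}
In $G(n,p)$ with $\log n\ll np\ll n$, let $\mathcal R_n(u)=-\log\PP(\Cn\ge u)$ and fix $y>0$.
\begin{enumerate}
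\item[(a)] If $np^2\to\lambda\in[0,\infty)$, then
\[\mathcal R_n\Big(p+\frac yn\Big)\sim np\min_{k\in\{0,1,2,\dots\}}\Big\{k+\frac{(y-k)_+^2}{12+4\lambda}\Big\}.\]
\item[(b)] If $np^2\to\infty$, then
\[\mathcal R_n(p+yp^2)\sim\begin{cases}\frac14y^2\,n^2p^3,&\text{if } y\le2,\\ (y-1)\,n^2p^3,&\text{if } y\ge2.\end{cases}\]
\item[(c)] $\mathcal R_n((1+y)p)\sim y\,n^2p^2$.
\item[(d)] If $y\le1$, then $\mathcal R_n(y)\sim(y-\frac12y^2)\,n^2p$.
\end{enumerate}
\end{Corollary}

The transition at $\alpha=\frac12$ observed in \cite{YZ23} thus changes the shape of the tail. For $\alpha>\frac12$, the Gaussian rate is correct exactly up to the deviation $13/(2n)$. The rate function has a corner at each of $y=\frac{13}2,\frac{15}2,\dots$, where one more vertex of low degree appears. For $\alpha=\frac12$ the first corner is at $\frac{17}2$. For $\alpha<\frac12$, the Gaussian rate is correct exactly up to the deviation $2p^2$, and the rate function continues along its tangent line. By Theorem \ref{main}, the lower tail remains Gaussian throughout these windows.

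Part (c) also separates clustering from the triangle count. For fixed $\gamma>0$, a relative excess of $\gamma$ in the number of triangles has probability $\exp(-\omega(n^2p^2))$ \cite{C12,DK12}. Hence, conditionally on $\Cn\ge(1+y)p$, the probability of such an excess still tends to zero.

\subsection{The sum of weighted triangles}

For a graph $G$, let $\T(G)$ be the sum of $1/(d_id_jd_k)$ over its triangles $\{i,j,k\}$ \cite{MLS22}. Write $\T_n$ for its value on $\mathcal G_n(p,\beta,W)$. Put $\tau_0=\tau_1=\tau_2=0$ and $\tau_5=\frac5{32}$. For all other $k$, put
\[\tau_k=\frac k{24}-\frac{r}{54},\qquad\text{where } r\in\{0,1,2\}\text{ and } r\equiv k\pmod 3.\]
By Lemma \ref{extremal} below, $\tau_k$ is the maximum of $\T$ over graphs with $k$ vertices. For $y>0$ let $\kappa(y)=\min\{k:\tau_k\ge y\}$.

\begin{Theorem}\label{weighted}
In $\mathcal G_n(p,\beta,W)$, let $y=y_n$ satisfy $p+\frac1{np}\ll y\le\tau_n-\E\T_n$. Suppose that $y_n$ has a limit in $[0,\infty]$ that is not one of $\tau_3,\tau_4,\dots$. Then
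\[-\log\PP(\T_n-\E\T_n\ge y)\sim\Lambda_{\kappa(y)}.\]
\end{Theorem}

For $G(n,p)$ and fixed $y$, the rate is $\kappa(y)np$ away from the jumps of $\kappa$, which are at
\[\tfrac18,\ \tfrac4{27},\ \tfrac5{32},\ \tfrac14,\ \tfrac{59}{216},\ \tfrac8{27},\ \tfrac38,\ \dots.\]
For example, all deviations with $p+\frac1{np}\ll y\le\frac19$ have the same rate $3np$. This contrasts with Corollary \ref{ER}(c), where a constant relative deviation has rate of order $(np)^2$. Theorem \ref{weighted} does not cover deviations of order $p+\frac1{np}$ or smaller.

\section{Proof of main results}

We drop the index $n$ from $S_n,s_n,\Phi_n,I_n$, and take $n$ large. Put
\[D=np,\qquad \rho=p+\frac1D,\qquad \eta=\sqrt p+\sqrt{\frac{\log n}D}.\]
Then $\eta\to0$ and $\eta D\gg\log n$. The letters $e,f$ denote pairs of vertices. For a set $J$ of pairs, let $X_J=\sum_{e\in J}A_e$ and $\mu(J)=\sum_{e\in J}\mu_e$. Let $J(U)$ be the set of pairs that meet $U\subset[n]$. We use the Chernoff bound in the form
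\begin{equation}\label{chernoff}
\PP(X\ge u)\le(3\E X/u)^u,\qquad u>0,
\end{equation}
for a sum $X$ of independent Bernoulli variables. The constant $C$ may change from line to line. It and all implicit constants depend only on $\beta$ and on the fixed parameters $R,M,\epsilon,B$ introduced below.

Set $\Lambda_k=\Lambda_n$ for $k>n$, and let the minimum defining $I(x)$ run over all integers $k\ge0$. For $x\le n$ this changes nothing, since the minimum is attained at some $k\le\lceil x\rceil$.

\begin{Lemma}\label{rate}
The following hold, with constants depending only on $\beta$.
\begin{enumerate}
\item[(i)] $s^2=\Theta(\rho)$ and $0\le\Lambda_{k+1}-\Lambda_k\le D$. For $k\le n$, $\Lambda_k\ge kD/C$.
\item[(ii)] For $x>0$ we have $I(x)\le CxD$, and every minimizer $k$ satisfies $x-k\le CDs^2$.
\item[(iii)] If $s\ll x\le n$, then $I(x)\to\infty$.
\item[(iv)] If $0<x\le n$ and $0<\delta\le1$, then $I(x)\le I((1+\delta)x)\le(1+C\sqrt\delta)I(x)$.
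\end{enumerate}
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{rate}.}
(i) The first sum in (\ref{sdef}) is $\Theta(1/D)$. The second is $O(p)$, because $\ell_{ij}=O(1/n)$. Moreover,
\[\sum_{i<j}\ell_{ij}\mu_{ij}=3\sum_i\frac{\E t_i}{\mu_i^2}-\sum_ib_i\mu_i=\sum_i\frac{\E t_i}{\mu_i^2}=\Theta(np).\]
By the Cauchy--Schwarz inequality, the second sum is at least $p/C$. The claims on $\Lambda_k$ hold because $\mu_i\le D$ and a set of $k$ vertices meets at least $k(n-1)/2$ pairs.

(ii) For the first claim, take $k=\lceil x\rceil$ if $x\ge1$ and $k=0$ otherwise. If $k$ is a minimizer and $z=x-k\ge1$, comparison with $k+1$ gives $(2z-1)/(2s^2)\le D$. Hence $x-k\le\max\{1,2Ds^2\}\le CDs^2$.

(iii) Considering $k\le x/2$ and $k>x/2$ separately gives $I(x)\ge\min\{x^2/s^2,xD\}/C$. Also $xD\gg sD\ge\sqrt D/C$.

(iv) Clearly $I$ is nondecreasing. Let $k\le n$ be a minimizer for $x$, and put $z=(x-k)_+$. Then $kD\le CI(x)$ and $z^2/s^2\le2I(x)$. Let $k'=k+\lfloor\delta k\rfloor$ and $h=\delta k-\lfloor\delta k\rfloor$. Since $h^2\le\delta k$, we have $h^2/s^2\le C\delta I(x)$. Therefore
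\[\Phi(k',(1+\delta)x)\le\Lambda_k+\delta kD+\frac{((1+\delta)z+h)^2}{2s^2}\le(1+C\sqrt\delta)I(x).\]
\qed

\medskip
Let $N_{uv}=\sum_wA_{uw}A_{vw}$. Call a graph \emph{thin} if $N_{uv}\le\eta D$ for all $u\ne v$. Subgraphs of thin graphs are thin. Call a graph \emph{typical} if it is thin and $|d_i-\mu_i|\le\eta^{1/4}\mu_i$ for all $i$. Call a statistic \emph{admissible} if it has the form
\[F=\frac1{D^2}\sum_{i\ne j\ne k}A_{ij}A_{jk}A_{ki}\,g_n(d_i,d_j,d_k),\]
where, for some constant $R$,
\begin{itemize}
\item $0\le g_n\le R$, and $g_n=0$ if some argument is at least $RD$;
\item changing one argument by one changes $g_n$ by at most $R/D$.
\end{itemize}

We need two such statistics. Fix $0<\epsilon\le\beta/2$ and $B\ge20$. Let $\hat d_i=\max\{d_i,\epsilon D\}$ and $\phi_i=\min\{1,(2-d_i/(BD))_+\}$, and define
\[\tilde c_i=\sum_{j\ne k}\frac{A_{ij}A_{jk}A_{ki}\,\phi_i\phi_j\phi_k}{\hat d_i(\hat d_i-1)},\qquad
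F_{\mathcal C}=\sum_i\tilde c_i,\qquad
F_{\T}=D\sum_{i<j<k}\frac{A_{ij}A_{jk}A_{ki}\,\phi_i\phi_j\phi_k}{\hat d_i\hat d_j\hat d_k}.\]
Both are admissible, with $R$ depending on $\epsilon$ and $B$. We have $0\le\tilde c_i\le c_i$ and $0\le F_\T\le D\T_n$. The upper bounds are equalities when all degrees lie in $[\epsilon D,BD]$. This is the case for a typical graph, also after one edge is changed.

Write $\partial_eF(G)=F(G+e)-F(G-e)$. This quantity does not depend on $A_e$.

\begin{Lemma}\label{lip}
Let $F$ be admissible and $e=\{u,v\}$. On every graph,
\[|\partial_eF|\le C\Big(\frac{N_{uv}}{D^2}+\frac{t_u+t_v}{D^3}\Big)\qquad\text{and}\qquad|\partial_eF|\le\frac CD.\]
On thin graphs, $|\partial_eF|\le C\eta/D$.
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{lip}.}
We may assume that $e$ is absent. Adding it creates $6N_{uv}$ ordered triangles. It also raises one argument of $g_n$ by one in each of the $3t_u+3t_v$ ordered triangles through $u$ or $v$. Hence
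\[|\partial_eF|\le\frac{6R}{D^2}N_{uv}\mathbf 1[d_u<RD]+\frac{3R}{D^3}\big(t_u\mathbf 1[d_u<RD]+t_v\mathbf 1[d_v<RD]\big).\]
Now use $N_{uv}\le d_u$ and $t_u\le d_u^2$. In a thin graph use $N_{uv}\le\eta D$ and $t_u=\sum_jA_{uj}N_{uj}\le\eta Dd_u$.
\qed

\medskip
For an admissible $F$, define
\[\psi(\theta)=\log\E\exp(\theta(F-\E F)),\qquad \frac{d\Q_\theta}{d\PP}=\exp\big(\theta(F-\E F)-\psi(\theta)\big).\]
Let $\E_\theta$ denote expectation under $\Q_\theta$.

\begin{Lemma}\label{tilt}
Let $F$ be admissible and fix $M>0$. The following hold uniformly in $|\theta|\le MD$.
\begin{enumerate}
\item[(a)] A graph with law $\Q_\theta$ can be coupled to be a subgraph of $G(n,Cp)$.
\item[(b)] If $|J|\le6$, then $\E_\theta\prod_{e\in J}A_e=(1+O(\eta))\prod_{e\in J}\mu_e$.
\item[(c)] For all $J$ and all $r\ge-1$,
\[\log\E_\theta\exp(-rX_J)=-(1+O(\eta))(1-\exp(-r))\mu(J).\]
\end{enumerate}
Moreover, any random graph with properties (a) and (c) is typical with probability $1-n^{-\omega(1)}$.
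\end{Lemma}

\noindent{\bf Proof of Lemma \ref{tilt}.}
Let $\Q$ be the probability measure with density proportional to $\exp(\theta F-rX_J)$ with respect to $\PP$. Put $\nu_e=\mu_e\exp(-r\mathbf 1[e\in J])$. Under $\Q$, the conditional probability of $A_e=1$ given all other pairs is
\begin{equation}\label{qe}
q_e=\frac{\nu_e\exp(\theta\partial_eF)}{1-\mu_e+\nu_e\exp(\theta\partial_eF)}.
\end{equation}
By Lemma \ref{lip}, $q_e\le C\nu_e$ on every graph, and $q_e=(1+O(\eta))\nu_e$ on thin graphs.

The conditional probability of $A_e=1$ given only some of the other pairs is an average of $q_e$, so it is at most $Cp$. Revealing the pairs one at a time therefore embeds the graph in $G(n,Cp)$. The case $r=0$ is (a). By (\ref{chernoff}), $G(n,Cp)$ fails to be thin with probability at most
\[n^2(3C^2p/\eta)^{\eta D}\le n^2\exp(-\eta D)=n^{-\omega(1)}.\]
The same bound then holds under $\Q$.

It follows that $\Q(A_e=1)=(1+O(\eta))\nu_e$, uniformly in $J$ and $r$. Thus
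\[\frac d{dr}\log\E_\theta\exp(-rX_J)=-\sum_{e\in J}\Q(A_e=1)=-(1+O(\eta))\exp(-r)\mu(J).\]
Integration from $0$ to $r$ gives (c). For (b), take $r=0$ and $e\in J$. Then
\[\E_\theta\prod_{f\in J}A_f=\E_\theta\Big[q_e\prod_{f\in J\setminus\{e\}}A_f\Big]=(1+O(\eta))\mu_e\,\E_\theta\prod_{f\in J\setminus\{e\}}A_f+O(n^{-\omega(1)}).\]
Iterate, and note that $\eta\prod_{f\in J}\mu_f\ge n^{-7}$.

For the last statement, we have seen that (a) gives thinness. Apply (c) and Markov's inequality with $J=J(\{i\})$ and $r=\pm\eta^{1/2}$. The probability that $|d_i-\mu_i|>\eta^{1/4}\mu_i$ is at most $2\exp(-(\eta^{3/4}-O(\eta))\mu_i)=n^{-\omega(1)}$.
\qed

\medskip
The case $\theta=0$ shows that
\begin{equation}\label{means}
0\le\E S-\E F_{\mathcal C}\le n^{-\omega(1)},\qquad 0\le D\,\E\T_n-\E F_\T\le n^{-\omega(1)}.
\end{equation}

\begin{Lemma}\label{gauss}
Let $F$ be admissible and fix $M>0$. Then $\psi(\theta)\le C\rho\theta^2$ for $|\theta|\le MD$. If $F=F_{\mathcal C}$, then uniformly in this range
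\[\psi(\theta)=(1+o(1))\frac{s^2\theta^2}2.\]
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{gauss}.}
Fix a linear order of the pairs. Let $A$ have law $\Q_\theta$, let $A'$ be independent with law $\PP$, and write $\mathbf E$ for their joint expectation. Let $A^e$ agree with $A$ on the pairs $f<e$ and with $A'$ on all other pairs. By independence, $A^e$ also has properties (a)--(c) of Lemma \ref{tilt}. Changing one pair at a time gives
\[F(A)-F(A')=\sum_e(A_e-A'_e)\,\partial_eF(A^e).\]
This is the interpolation behind the Efron--Stein inequality; compare \cite{C08}. The factor $\partial_eF(A^e)$ depends on neither $A_e$ nor $A'_e$. When taking expectations we may therefore replace $A_e-A'_e$ by $q_e-\mu_e$, where $q_e$ is given by (\ref{qe}) with $r=0$. By (\ref{qe}) and Lemma \ref{lip},
\[q_e-\mu_e=\xi_e\,\theta\mu_e\,\partial_eF(A),\]
where $\xi_e=O(1)$ always and $\xi_e=1+O(\eta)$ if $A$ is thin. Since $\psi'(\theta)=\E_\theta F-\E F$, we obtain
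\begin{equation}\label{deriv}
\psi'(\theta)=\theta\sum_e\mu_e\,\mathbf E\big[\xi_e\,\partial_eF(A)\,\partial_eF(A^e)\big].
\end{equation}

Put $\zeta^2=\rho/(n^2p)=n^{-2}+n^{-3}p^{-2}$, and let $e=\{u,v\}$. Under $\PP$, the variable $t_u$ has mean $\E t_u=\Theta(n^2p^3)$ and variance $O(n^2p^3+n^3p^5)$. By property (b), the first two moments of $N_{uv}$ and $t_u$, in either $A$ or $A^e$, are $1+O(\eta)$ times their values under $\PP$. So in both graphs
\begin{equation}\label{moments}
\begin{split}
\mathbf E N_{uv}^2&=O(np^2+n^2p^4)=O(D^4\zeta^2),\\
\mathbf E(t_u-\E t_u)^2&=O(\eta n^4p^6+n^3p^5+n^2p^3)=o(D^6\zeta^2).
\end{split}
\end{equation}
Also $\E t_u=O(D^3\zeta)$. Lemma \ref{lip} now gives $\|\partial_eF\|_2=O(\zeta)$ in both graphs. By (\ref{deriv}), $|\psi'(\theta)|\le C\rho|\theta|$, which proves the first claim.

Let $F=F_{\mathcal C}$. On a typical graph $\partial_eF=\partial_eS$. With degrees and triangle counts computed after deleting $e$, this reads
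\[\partial_eF=2\sum_wA_{uw}A_{vw}\Big(\frac1{d_u^2+d_u}+\frac1{d_v^2+d_v}+\frac1{d_w^2-d_w}\Big)-\frac{2t_u}{d_u^3-d_u}-\frac{2t_v}{d_v^3-d_v}.\]
Here $d_i=(1+O(\eta^{1/4}))\mu_i$ for all $i$. Deleting $e$ changes $t_u$ and $t_v$ by at most $2N_{uv}$. Graphs that are not typical have probability $n^{-\omega(1)}$, and all variables involved are polynomially bounded. Put $Y=2\sum_wa_{uvw}A_{uw}A_{vw}$ and $b=b_u+b_v$. Then (\ref{moments}) gives, in both $A$ and $A^e$,
\begin{equation}\label{linear}
\|\partial_eF-(Y-b)\|_2=o(\zeta).
\end{equation}

The numbers $\E Y$ and $b$ are $O(1/n)$, and $\E Y-b=\ell_{uv}$. By (b), both $\mathbf EY(A)$ and $\mathbf EY(A^e)$ equal $(1+O(\eta))\E Y$. Expand $\mathbf E[Y(A)Y(A^e)]$ as a sum over $w,w'$, and apply (b) again. The terms with $w\neq w'$ sum to $(\E Y)^2+o(n^{-2})$. A term with $w=w'$ equals $(4+O(\eta))a_{uvw}^2\mu_{uw}\mu_{vw}$ if both $\{u,w\}$ and $\{v,w\}$ precede $e$. Otherwise it is $O(p^3/D^4)$. As $np^2/D^4\le\zeta^2$, we conclude from (\ref{linear}) that
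\[\mathbf E\big[\xi_e\,\partial_eF(A)\,\partial_eF(A^e)\big]=\ell_{uv}^2+4\sum_{w:\ \{u,w\},\{v,w\}<e}a_{uvw}^2\mu_{uw}\mu_{vw}+o(\zeta^2),\]
uniformly in $e$ and $\theta$. Every triple of vertices has exactly one last pair. Hence (\ref{deriv}) becomes $\psi'(\theta)=\theta(s^2+o(\rho))$. Integrate and use $s^2=\Theta(\rho)$.
\qed

\begin{Lemma}\label{cramer}
Let $F=F_{\mathcal C}$, and let $s\ll z=O(Ds^2)$. For either choice of sign,
\[\PP\big(\text{the graph is typical and }\pm(F-\E F)\ge z\big)\ge\exp\Big(-(1+o(1))\frac{z^2}{2s^2}\Big).\]
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{cramer}.}
This is Cram\'er's change of measure. We treat the plus sign; for the minus sign, reverse the tilt. Fix $\delta\in(0,1)$. Let $\theta=(1+\delta)z/s^2$ and $\lambda=\pm\delta z/s^2$, which are $O(D)$. By Lemma \ref{gauss},
\[\log\E_\theta\exp\big(\lambda(F-\E F-\theta s^2)\big)=\psi(\theta+\lambda)-\psi(\theta)-\lambda\theta s^2=\Big(\frac{\delta^2}2+o(1)\Big)\frac{z^2}{s^2}.\]
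By Markov's inequality and Lemma \ref{tilt}, with $\Q_\theta$-probability tending to one the graph is typical and $z\le F-\E F\le(1+2\delta)z$. The $\PP$-probability of this event is thus at least
\[\frac12\exp\big(\psi(\theta)-\theta(1+2\delta)z\big)=\exp\Big(-\big((1+\delta)(1+3\delta)+o(1)\big)\frac{z^2}{2s^2}\Big).\]
Let $\delta\to0$.
\qed

\medskip
Call a vertex \emph{low} if $d_i<\epsilon D$ and \emph{high} if $d_i>BD$. Let $L$ be the set of low vertices and $K=|L|$. Let $V$ be the sum of the degrees of the high vertices. Treating high vertices separately is a standard step for triangle counts \cite{C12,DK12}.

\begin{Lemma}\label{degrees}
(i) For each $\delta\in(0,1)$ there is $\epsilon_0(\delta,\beta)\in(0,\beta/2]$ with the following property. If $\epsilon\le\epsilon_0$, $F$ is admissible, $M$ is fixed and $n$ is large, then
\[\Q_\theta(K\ge k)\le\exp(-(1-\delta)\Lambda_k)\qquad\text{for all } |\theta|\le MD,\ 0\le k\le n.\]
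(ii) For all $h>0$, $\PP(V\ge h)\le(6/B)^{h/4}$.
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{degrees}.}
(i) If $K\ge k$, then $X_{J(U)}\le\epsilon Dk$ for some set $U$ of size $k$. Use a union bound, Markov's inequality and Lemma \ref{tilt}(c) with $r=\epsilon^{-1/2}$. This gives
\[\log\Q_\theta(K\ge k)\le k\log n+\sqrt\epsilon\,Dk-(1-o(1))\big(1-\exp(-\epsilon^{-1/2})\big)\Lambda_k.\]
The claim follows from Lemma \ref{rate}(i) and $\log n\ll D$.

(ii) Suppose that $V\ge h$, and that the set $U$ of high vertices has size $m\ge1$. Then $X_{J(U)}\ge V/2\ge\frac12\max\{h,mBD\}$. For a fixed set $U$ of size $m$ we have $\mu(J(U))\le mD$. By (\ref{chernoff}),
\[\PP(V\ge h)\le\sum_{m\ge1}n^m(6/B)^{(h+mBD)/4}\le(6/B)^{h/4}.\]
\qed

\begin{Lemma}\label{plant}
Let $1\le k\le n$, and let $U$ attain the minimum defining $\Lambda_k$. For a graph $G$, let $G^-$ be obtained by deleting all edges that meet $U$.
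\begin{enumerate}
\item[(i)] If $G$ is typical and $F$ is admissible, then $F(G^-)\ge F(G)-C\eta k$.
\item[(ii)] Let $H$ be a graph on $[n]$ with at most $2k+1$ edges, and let $\mathcal A$ be a set of graphs. Then
\[\PP(\{G^-\cup H:G\in\mathcal A\})\ge\PP(\mathcal A)\exp(-(1+o(1))\Lambda_k).\]
\end{enumerate}
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{plant}.}
(i) We delete at most $2Dk$ edges, each from a thin graph. Apply Lemma \ref{lip}.

(ii) Let $J$ consist of $J(U)$ and the edges of $H$. The set in question is the intersection of two independent events. The first is that the graph agrees outside $J$ with a member of $\mathcal A$, which has probability at least $\PP(\mathcal A)$. The second is that it agrees with $H$ on $J$. This has probability at least
\[(\beta p)^{2k+1}\prod_{e\in J(U)}(1-\mu_e)=\exp\big(-O(k\log n)-(1+O(p))\Lambda_k\big),\]
and $k\log n\ll\Lambda_k$.
\qed

\begin{Lemma}\label{extremal}
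The maximum of $\T$ over graphs with $k$ vertices is $\tau_k$. It is attained by a graph with at most $2k$ edges.
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{extremal}.}
We may assume $k\ge3$. The value $\tau_5$ is attained by $K_5$. For other $k$, the value $\tau_k$ is attained by a disjoint union of triangles and $r\le2$ copies of $K_4$, where $r\equiv k\pmod3$.

For the upper bound, put $h(2)=\frac1{27}$ and $h(d)=1/(3d^3)$ for $d\ge3$. If the integers $a,b,c\ge2$ are not all equal to $2$, then
\[\frac1{abc}\le h(a)+h(b)+h(c).\]
When $a,b,c\ge3$, this is the inequality of arithmetic and geometric means. The triples $(2,2,3)$, $(2,3,3)$ and $(2,3,4)$ are checked directly. In all other cases the terms $h(2)$ alone suffice. Also $\binom d2h(d)\le\frac1{27}$ for all $d\ge2$. Summing over triangles shows that a graph on $m$ vertices with no component $K_3$ has $\T\le m/27$.

Now let $G$ have $k$ vertices, of which $m$ lie outside components $K_3$. Then $m\equiv k\pmod3$, and the deficit $k/24-\T(G)$ is at least $m/24-m/27=m/216$. If $m\le2$, the deficit equals $m/24$. So it is at least $r/54$, unless $m=5$.

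It remains to show that $\T\le\frac5{32}$ on five vertices. This settles $k=5$, and gives a deficit of at least $\frac5{96}>\frac2{54}$ when $m=5$. Deleting an edge that lies in no triangle does not decrease $\T$, so assume that there is no such edge. If a vertex is isolated, then $\T\le\tau_4<\frac5{32}$. Otherwise there are seven possible graphs. Their missing edges form the empty set, one edge, two adjacent edges, two disjoint edges, a path with three edges, a triangle, or a $4$-cycle. The values of $\T$ are, in this order,
\[\tfrac5{32},\quad\tfrac9{64},\quad\tfrac{37}{288},\quad\tfrac19,\quad\tfrac19,\quad\tfrac3{32},\quad\tfrac18.\]
\qed

\subsection{Proof of Theorem \ref{main}}

Let $\mathcal E=\{S-\E S\ge x\}$ and $F=F_{\mathcal C}$. Fix $\delta\in(0,\frac14)$, and then fix $\epsilon\le\epsilon_0(\delta,\beta)$ as in Lemma \ref{degrees}. By Lemmas \ref{rate}(ii) and \ref{degrees}(ii), we can fix $B$ and $M$ so large that
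\begin{equation}\label{BM}
\PP(V\ge\delta\epsilon Dx/3)\le\exp(-2I(x)),\qquad \delta MDx\ge2I(x).
\end{equation}

\medskip
\noindent{\bf (a) Upper bound on $\PP(\mathcal E)$.}
We first show that every graph satisfies
\begin{equation}\label{decomp}
S\le F+\sum_{i\in L}c_i+\frac{3V}{\epsilon D}.
\end{equation}
If $i$ is high, then $c_i\le1\le d_i/(\epsilon D)$. Suppose that $i$ is neither low nor high, and has $m_i$ high neighbors. Only pairs $(j,k)$ containing a high vertex contribute to $c_i-\tilde c_i$. Hence
\[c_i-\tilde c_i\le\frac{2m_i(d_i-1)}{d_i(d_i-1)}\le\frac{2m_i}{\epsilon D}.\]
Since $\sum_im_i\le V$, this proves (\ref{decomp}).

Let $K'$ be either $K$ or $\lceil\sum_{i\in L}c_i\rceil$. In both cases $\sum_{i\in L}c_i\le K'\le K$. For $0\le k\le n$, put
\[\mathcal E_k=\mathcal E\cap\{K'=k,\ V<\delta\epsilon Dx/3\},\qquad z=((1-2\delta)x-k)_+,\qquad\theta=\min\{z/s^2,MD\}.\]
By (\ref{means}) and (\ref{decomp}), we have $F-\E F\ge(1-\delta)x-k$ on $\mathcal E_k$. Thus $\theta(F-\E F)\ge\theta(z+\delta x)$ on $\mathcal E_k$; when $z=0$, both sides vanish. It follows that
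\[\PP(\mathcal E_k)\le\exp\big(\psi(\theta)-\theta(z+\delta x)\big)\,\Q_\theta(K\ge k).\]
If $\theta=z/s^2$, the exponent is at most $-(1-\delta)z^2/(2s^2)$ by Lemma \ref{gauss}. If $\theta=MD$, then $\psi(\theta)\le s^2\theta^2\le\theta z$, so the exponent is at most $-2I(x)$ by (\ref{BM}). With Lemma \ref{degrees}(i), we get
\[\PP(\mathcal E_k)\le\exp(-\delta\Lambda_k)\Big[\exp\big(-(1-2\delta)\Phi(k,(1-2\delta)x)\big)+\exp(-2I(x))\Big].\]
By Lemma \ref{rate}(i), $\sum_{k=0}^n\exp(-\delta\Lambda_k)\le2$. So for every nonempty $\mathcal K\subset\{0,\dots,n\}$,
\begin{equation}\label{master}
\PP(\mathcal E,\ K'\in\mathcal K)\le2\exp\Big(-(1-2\delta)\min_{k\in\mathcal K}\Phi(k,(1-2\delta)x)\Big)+3\exp(-2I(x)).
\end{equation}
Take $\mathcal K=\{0,\dots,n\}$. By Lemma \ref{rate}(iii) and (iv),
\[-\log\PP(\mathcal E)\ge(1-C\sqrt\delta-o(1))I(x),\]
where $C$ depends only on $\beta$.

\medskip
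\noindent{\bf (b) Lower bound on $\PP(\mathcal E)$.}
Let $k$ minimize $\Phi(\cdot,(1+\delta)x)$. We show that
\begin{equation}\label{lower}
-\log\PP(\mathcal E)\le(1+o(1))I((1+\delta)x).
\end{equation}

Suppose first that $k\ge n-1$, so that $\Lambda_k=\Lambda_n$. Let $H$ be a disjoint union of copies of $K_3$ and $K_4$ covering $[n]$. Then $S(H)=n$, so $H\in\mathcal E$. Lemma \ref{plant}(ii), with $U=[n]$ and $\mathcal A$ the set of all graphs, gives (\ref{lower}).

Now let $k\le n-2$. By Lemma \ref{rate}(i) and (ii), $k\le Cx$. Put
\[z=\max\big\{(1+\delta)x-k,\ s\min\{I(x),D\}^{1/4}\big\}.\]
Lemma \ref{rate} gives $s\ll z=O(Ds^2)$, and we have
\begin{equation}\label{cost}
\Lambda_k+\frac{z^2}{2s^2}\le I((1+\delta)x)+\sqrt{I(x)}.
\end{equation}
Let $\mathcal A$ be the set of typical graphs with $F-\E F\ge z$. If $k=0$, then $\mathcal A\subset\mathcal E$ by (\ref{means}), and (\ref{lower}) follows from Lemma \ref{cramer} and (\ref{cost}).

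If $k\ge1$, take $U$ as in Lemma \ref{plant}, and fix two vertices $u,v\notin U$. Let $H$ consist of the edge $\{u,v\}$ and the $2k$ edges from $U$ to $u$ and $v$. Let $G\in\mathcal A$. In $G^-\cup H$, every vertex of $U$ has clustering coefficient one. A vertex outside $U\cup\{u,v\}$ has the same neighbors as in $G^-$, so its coefficient is at least as large as in $G^-$. In the thin graph $G^-$ we have $\tilde c_u,\tilde c_v\le C\eta$, and $\tilde c_i=0$ for $i\in U$. By Lemma \ref{plant}(i) and (\ref{means}),
\[S(G^-\cup H)\ge k+F(G^-)-C\eta\ge\E F+k+z-C\eta k\ge\E S+x.\]
The last step uses $k+z\ge(1+\delta)x$ and $\eta k=o(x)$. Now Lemma \ref{plant}(ii), Lemma \ref{cramer} and (\ref{cost}) give (\ref{lower}).

Apply Lemma \ref{rate}(iv) to (\ref{lower}), and let $\delta\to0$ in (a) and (b). This proves the statement on the upper tail.

\medskip
\noindent{\bf (c) The lower tail.}
Let $x=O(1+np^2)=O(Ds^2)$. By (\ref{means}) and $F\le S$, the event $S-\E S\le-x$ implies $F-\E F\le-(1-o(1))x$. Markov's inequality and Lemma \ref{gauss} with $\theta=-x/s^2$ bound its probability by $\exp(-(1-o(1))x^2/(2s^2))$. Conversely, the event contains all typical graphs with $F-\E F\le-x$. Lemma \ref{cramer} gives the matching lower bound.
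\qed

\subsection{Proof of Theorem \ref{structure}}

Let $\mathcal K$ be the set of $k\le n$ with $\Phi(k,(1-2\delta)x)>(1+4\delta)I(x)$. Since $(1-2\delta)(1+4\delta)>1$ and $I(x)\to\infty$, Theorem \ref{main} and (\ref{master}) give $\PP(\mathcal E,K'\in\mathcal K)=o(\PP(\mathcal E))$. This holds for both choices of $K'$, which proves the first claim.

Let $1+np^2\ll x\le n/2$, and let $k\le n$ lie outside $\mathcal K$. Then
\[((1-2\delta)x-k)_+^2\le Cs^2xD=o(x^2),\]
so $k\ge(1-3\delta)x$. Removing a vertex from an optimal set of size $j+1$ shows that $\Lambda_{j+1}-\Lambda_j\ge\beta p(n-j-1)$. If $k>m=\lceil x\rceil$, then $I(x)\le\Lambda_m$ gives
\[\tfrac12\beta p(k-m)(n-m-1)\le\Lambda_k-\Lambda_m\le4\delta\Lambda_m\le4\delta mD.\]
Hence $k\le(1+O(\delta))x$, with a constant depending only on $\beta$.
\qed

\subsection{Proof of Theorem \ref{weighted}}

Fix $\delta\in(0,\frac14)$, $\epsilon=\epsilon_0(\delta,\beta)$ and $B=20$, and let $F=F_\T$. Since $y\gg\rho$, Lemma \ref{gauss} with $\theta=\pm D$ gives
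\begin{equation}\label{conc}
\PP(|F-\E F|\ge\delta yD/2)\le2\exp(C\rho D^2-\delta yD^2/2)\le2\exp(-\delta yD^2/4).
\end{equation}
The formula for $\tau_k$ shows that $24a\le\kappa(a)\le24a+3$ for all $a>0$. In particular, $\kappa(2y)=o(yD)$ and $\Lambda_{\kappa(2y)}=o(yD^2)$.

\medskip
\noindent{\bf (a) Upper bound.}
The triangles with no low or high vertex contribute at most $F/D$ to $\T_n$. The triangles inside $L$ contribute at most $\tau_K$, by Lemma \ref{extremal} applied to the subgraph induced on $L$. Every other triangle can be labelled $(i,j,l)$ so that $i$ is low or high and $l$ is not low. For a given $i$, such triangles contribute at most
\[\frac1{d_i}\sum_{j:A_{ij}=1}\frac1{d_j}\sum_{l:A_{jl}=1}\frac1{\epsilon D}=\frac1{\epsilon D}.\]
There are at most $V/D$ high vertices. Therefore
\[\T_n\le\frac FD+\tau_K+\frac{K+V/D}{\epsilon D}.\]
Let $k=\kappa((1-\delta)y)$, which is at most $n$. If $K<k$, then $\tau_K<(1-\delta)y$ and $K=o(yD)$. If also $V<\delta\epsilon yD^2/4$ and $F-\E F<\delta yD/2$, then $\T_n<\E\T_n+y$. By Lemma \ref{degrees} with $\theta=0$ and by (\ref{conc}),
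\[\PP(\T_n-\E\T_n\ge y)\le\exp(-(1-\delta)\Lambda_k)+3\exp(-\delta\epsilon yD^2/4)\le2\exp(-(1-\delta)\Lambda_k).\]

\medskip
\noindent{\bf (b) Lower bound.}
Let $k=\min\{n,\kappa((1+\delta)y)\}$, and take $U$ as in Lemma \ref{plant}. Let $H$ be an extremal graph from Lemma \ref{extremal}, placed on $U$. Let $\mathcal A$ be the set of typical graphs with $F\ge\E F-\delta yD/2$. By Lemma \ref{tilt} and (\ref{conc}), $\PP(\mathcal A)\to1$.

Let $G\in\mathcal A$. If $k=n$, then $\T(G^-\cup H)=\tau_n\ge\E\T_n+y$. Otherwise, Lemma \ref{plant}(i) and (\ref{means}) give
\[\T(G^-\cup H)=\tau_k+\T(G^-)\ge(1+\delta)y+\frac{F(G)-C\eta k}D\ge\E\T_n+y.\]
By Lemma \ref{plant}(ii), $\PP(\T_n-\E\T_n\ge y)\ge\exp(-(1+o(1))\Lambda_k)$.

\medskip
If the limit of $y_n$ is finite, then $\kappa((1\pm\delta)y)=\kappa(y)$ for small $\delta$ and large $n$. If it is infinite, then $\kappa((1\pm\delta)y)=(1+O(\delta))\kappa(y)$. In that case Lemma \ref{rate}(i) gives $\Lambda_{\kappa((1\pm\delta)y)}=(1+O(\delta))\Lambda_{\kappa(y)}$, with a constant depending only on $\beta$. In both cases, letting $\delta\to0$ finishes the proof.
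\qed

\subsection{Proof of Corollary \ref{ER}}

We first verify (\ref{extreme}) in the general model, using $Ds^2=\Theta(1+np^2)$. If $x\ll Ds^2$ and $1\le k\le n$, then $\Phi(k,x)-\Phi(0,x)\ge\Lambda_k-kx/s^2>0$. So the minimizer is $k=0$. If $x\gg Ds^2$, a minimizer satisfies $k\ge(1-o(1))x$ by Lemma \ref{rate}(ii). Then $\Lambda_{\lceil x\rceil}-o(xD)\le I(x)\le\Lambda_{\lceil x\rceil}$.

In $G(n,p)$ we have $a_{ijk}\sim3/D^2$, $b_i\sim2/n$ and $\ell_{ij}\sim2/n$. Thus
\[s^2\sim\frac6{np}+2p,\qquad\Lambda_k=pk\Big(n-\frac{k+1}2\Big).\]
Conditioning on the neighbors of a vertex gives $\E\Cn=p\,\PP(d_1\ge2)=p-n^{-\omega(1)}$. By Lemma \ref{rate}(iv), this error in the centering does not affect the rates.

For (a), take $x\sim y$. Only bounded $k$ matter, and we have $\Lambda_k=(k+o(1))np$ and $2s^2\sim(12+4\lambda)/(np)$. For (b), take $x\sim ynp^2$ and write $k=unp^2$. Since $np^2\to\infty$,
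\[\frac{I(x)}{n^2p^3}\to\min_{0\le u\le y}\Big\{u+\frac{(y-u)^2}4\Big\},\]
and the minimum is attained at $u=(y-2)_+$. For (c) and (d), take $x\sim ynp$ and $x=yn-\E S$ respectively. Both are $\omega(1+np^2)$, so (\ref{extreme}) and the formula for $\Lambda_k$ give the stated rates.
\qed

\end{document}
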